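# The Exact Asymptotic Size of ANOVA-Type Tests and a Sharp Tail Bound for Gaussian Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In factorial designs with clustered or repeated measurements, hypotheses on nonparametric relative effects are usually tested with the ANOVA-type statistic. Its limiting null distribution is a weighted sum of $\chi^2_1$ variables, which in practice is replaced by a scaled $\chi^2$ distribution with the same mean and variance. This article determines exactly how large the resulting Type-I error rate can be. The basis is a sharp inequality. At every point above the mean, the tail probability of a standardized nonnegative Gaussian quadratic form is at most that of a standardized $\chi^2_n$ variable, for some integer $n$ not exceeding the rank. For nominal levels $\alpha\le0.05$, this gives the asymptotic size over all designs in closed form. The size is 7.10% at the 5% level, 3.83% at the 1% level and 2.05% at the 0.1% level. For these $\alpha$, the smallest critical value that depends only on Box's degrees of freedom $f$ and is valid for all designs is $1+(\chi^2_{1,1-\alpha}-1)/\sqrt f$. For a hypothesis of given rank, the form of the least favorable spectra is found at every level. The bounds are sharp in balanced pre-post designs whose groups differ only in their intra-cluster dependence.

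**Keywords:** ANOVA-type statistic, Box approximation, Clustered data, Gaussian quadratic form, Nonparametric relative effect

## 1 Introduction

Rank-based methods for factorial designs allow unequal distributions across groups and arbitrary dependence within subjects or clusters. The effect estimators then have an unstructured covariance matrix, and Wald-type tests, which invert an estimate of it, are liberal in small samples. The standard remedy is the ANOVA-type statistic of Brunner, Dette and Munk (1997). Brunner et al. (2017) developed it for hypotheses on unweighted relative effects, and Harrar and Cui (2021) extended it to partially complete clustered data in pre-post designs.

Under the hypothesis, the statistic converges to a Gaussian quadratic form
$$Q_\lambda=\sum_{i=1}^q\lambda_iZ_i^2,\qquad \lambda_i\ge0,$$
where the $Z_i$ are independent standard normal variables. Critical values come from the two-moment approximation of Satterthwaite (1946) and Box (1954). The same approximation underlies the corrections of Greenhouse and Geisser (1959) and Rao and Scott (1981). Its error does not vanish as the sample grows. Harrar and Cui treat the procedure as an asymptotic level $\alpha$ test and support it by simulations with three groups. Simulations cannot cover all dependence structures, however, so they leave open what level the test guarantees.

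Several results bear on this question. Bailly et al. (2026) bound the error of Satterthwaite's approximation by Stein's method, and Laurent and Massart (2000) give exponential tail bounds for $Q_\lambda$. Neither type of bound identifies the worst case. Székely and Bakirov (2003) solved the extremal problem in which only the mean is fixed: if $EQ_\lambda=1$, then $P(Q_\lambda>x)$ is largest for some $\chi^2_n/n$. Related comparisons are given by Roosta-Khorasani and Székely (2015). The closest work is Hallman (2024), who compares centered forms of equal variance. His comparisons hold in a tail region beyond the inflection points of certain auxiliary densities, where the most concentrated spectrum is the worst. That conclusion fails at the 5% level, where the worst spectrum turns out to have two equal dominant eigenvalues.

We solve the problem with fixed variance at every threshold above the mean. Theorem 4.1 shows that for all $z>0$,
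$$P\Big(Q_\lambda>EQ_\lambda+z\sqrt{\operatorname{Var}Q_\lambda}\Big)\le\max_{1\le n\le q}P\Big(\chi^2_n>n+z\sqrt{2n}\Big).$$
The variational approach is that of Székely and Bakirov, and the connection with inflection points appears in Hallman's work. Two further steps complete the solution. A zero-counting argument, based on a theorem of Kwaśnicki (2020), leaves at most two distinct positive weights. A monotonicity theorem for inflection points then excludes unequal weights.

Section 2 gives an example in which the test exceeds its level. The model and the test are described in Section 3. The extremal results are proved in Section 4 and applied to the test in Section 5. Section 6 gives numerical values, and Section 7 discusses the scope of the results. Proofs of the lemmas are collected in the Appendix.

## 2 Motivating Example

Consider 20 groups of equal size, with one pre- and one post-intervention measurement on each subject. All measurements are uniform on $(0,1)$. In two groups the two measurements are independent. In the other eighteen they coincide with probability $20/21$ and are otherwise independent. The hypothesis is that no group has a time effect, and it is true.

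By Section 3.3, Box's degrees of freedom equal 4 and the rejection probability converges to $P(21\chi^2_2+\chi^2_{18}>15c)$, where $c=\chi^2_{4,1-\alpha}$. Here and below, the terms of such sums are independent. Conditioning on $\chi^2_{18}$ shows that this probability equals $(21/20)^9e^{-5c/14}$, up to an error below $10^{-10}$. At nominal levels of 5%, 1% and 0.1%, the limiting error rates are 5.24%, 1.35% and 0.21%.

The test is therefore not of asymptotic level $\alpha$, even with balanced data and identical marginal distributions. Our objective is to find how large the excess can be.

## 3 Nonparametric Model and Hypothesis

### 3.1 Statistical Model

There are $T$ groups of independent clusters. Each cluster is observed in one or both of two periods, and the dependence within clusters is arbitrary. Observations from group $j$ in period $l$ have normalized distribution function $F_{jl}$. The relative effects are $p_{jl}=\int G\,dF_{jl}$, where $G$ is the unweighted mean of all the $F_{jl}$. Let $\mathbf p$ be the vector of these effects, $\widehat{\mathbf p}$ its empirical version, and $N$ the number of observations.

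**Assumption 3.1.** As $N\to\infty$, $\sqrt N(\widehat{\mathbf p}-\mathbf p)$ converges in distribution to $N(\mathbf 0,\mathbf V)$, and an estimator $\widehat{\mathbf V}_N$ converges in probability to $\mathbf V$.

Harrar and Cui (2021, Theorems 4.1 and 4.2) establish asymptotic normality and consistent covariance estimation for bounded cluster sizes and cell sample sizes of the same order. Our upper bounds use no other feature of the model. They apply equally to means, to more than two periods, and to any other estimator satisfying Assumption 3.1.

### 3.2 Hypotheses and the ANOVA-Type Test

The hypothesis is $H_0:\mathbf{Tp}=\mathbf 0$, where $\mathbf T$ is the orthogonal projection onto a space of contrasts of dimension $q$. Let $\mathbf P_a$ be the $a\times a$ centering matrix and $\mathbf J_a$ the matrix of ones. The intervention hypothesis has $\mathbf T=\mathbf P_T\otimes\frac12\mathbf J_2$, and the interaction hypothesis has $\mathbf T=\mathbf P_T\otimes\mathbf P_2$.

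**Assumption 3.2.** $\operatorname{tr}(\mathbf{TV})>0$.

The ANOVA-type statistic and its estimated degrees of freedom are
$$A_N=\frac{N\,\widehat{\mathbf p}^\top\mathbf T\widehat{\mathbf p}}{\operatorname{tr}(\mathbf T\widehat{\mathbf V}_N)},\qquad \widehat f=\frac{\operatorname{tr}^2(\mathbf T\widehat{\mathbf V}_N)}{\operatorname{tr}(\mathbf T\widehat{\mathbf V}_N\mathbf T\widehat{\mathbf V}_N)}.$$
The test rejects when $\widehat fA_N>\chi^2_{\widehat f,1-\alpha}$.

Let $f\in[1,q]$ be the limit of $\widehat f$. Let $\lambda$ consist of the eigenvalues of $\mathbf{TVT}$ on the range of $\mathbf T$, multiplied by $f/\operatorname{tr}(\mathbf{TV})$. Then $\lambda$ belongs to
$$\mathcal S_q(f)=\Big\{\lambda\in[0,\infty)^q:\ \sum\lambda_i=\sum\lambda_i^2=f\Big\}.$$
By Slutsky's theorem, the rejection probability under $H_0$ converges to
$$P(Q_\lambda>\chi^2_{f,1-\alpha}).\tag{1}$$

A *design* will mean a choice of groups, cluster distributions, allocation and hypothesis for which $H_0$ and Assumptions 3.1 and 3.2 hold. The *asymptotic size* over a class of designs is the supremum of (1) over that class.

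### 3.3 Attainable Weights

Take groups of equal size in which each cluster is a pair $(X_1,X_2)$ with uniform marginals. The linear expansion of $\widehat{\mathbf p}$ in Harrar and Cui (2021, Section 4.2) then reduces to
$$\sqrt N\,\mathbf T\widehat{\mathbf p}=\sqrt N\,\mathbf T\overline{\mathbf X}+o_P(1),$$
where $\overline{\mathbf X}$ is the vector of cell means.

In group $j$, let $X_2$ be independent of $X_1$ with probability $d_j$, and let $X_2=X_1$ otherwise. Then $\operatorname{Var}(X_2-X_1)=d_j/6$. For the hypothesis of no time effect in any group, $\mathbf T=\mathbf I_T\otimes\mathbf P_2$, the weights are proportional to $(d_1,\dots,d_T)$. Hence every element of every $\mathcal S_q(f)$ arises from a design.

For the interaction hypothesis, the weights are proportional to the eigenvalues of $\mathbf P_T\operatorname{diag}(d_j)\mathbf P_T$. The same holds for the intervention hypothesis if $X_2=X_1$ is replaced by $X_2=1-X_1$. If $n$ of the $d_j$ equal 1 and the others equal $\varepsilon$, the $T-1$ eigenvalues are
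$$1\ \ (n-1\text{ times}),\qquad 1-\frac{n(1-\varepsilon)}T,\qquad \varepsilon\ \ (T-n-1\text{ times}).\tag{2}$$

## 4 Extremal Theory for the Asymptotic Distribution

### 4.1 Derivatives of the Tail Probability

Write $\Psi(\lambda,x)=P(Q_\lambda>x)$ and $\partial_i=\partial/\partial\lambda_i$. For a nonzero $\lambda\in[0,\infty)^q$ and $x>0$, define
$$g(t)=\text{the density of }Q_\lambda+t\chi^2_2\text{ at }x\quad(t\ge0),\qquad \kappa(t)=\frac{g(t)-g(0)}t\quad(t>0).$$
Identities of the following kind were used by Székely and Bakirov (2003) and Hallman (2024).

**Lemma 4.1.** The function $\Psi$ is smooth on $\mathbb R^q\times(0,\infty)$, and $g$ is smooth in $(\lambda,t,x)$. Moreover:

(a) $\partial_i\Psi=g(\lambda_i)$ and $\sum_i\lambda_ig(\lambda_i)=xg(0)$.

(b) If $i\ne j$ and $\lambda_i=\lambda_j=t$, then $(\partial_i-\partial_j)^2\Psi=2g'(t)$.

(c) For $t,u>0$, $\kappa(t)-\kappa(u)=4(t-u)R''(x)$, where $R$ is the density of $Q_\lambda+t\chi^2_2+u\chi^2_2$.

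Under constraints on $\sum\lambda_i$ and $\sum\lambda_i^2$, the Lagrange conditions say that $g$ meets a straight line at every positive weight. The next lemma limits the number of such points.

**Lemma 4.2.** (a) For any real $a$ and $b$, the function $\Delta(t)=g(t)-a-bt$ has at most three zeros in $(0,\infty)$, counted with multiplicity. If $\Delta(0)=0$, it has at most two.

(b) If $\kappa(u)>0$, then $\kappa(t)>0$ for all $0<t<u$.

### 4.2 Forms with Two Distinct Weights

For real $\nu>0$, put
$$H_\nu(z)=P\big(\chi^2_\nu>\nu+z\sqrt{2\nu}\big),$$
and let $H_\infty=1-\Phi$ be the standard normal tail. The forms $\chi^2_n+\theta\chi^2_1$, $0\le\theta\le1$, connect two consecutive $\chi^2$ distributions. Their behavior is governed by the following lemma, which is the main analytic step.

**Lemma 4.3.** Let $n\ge1$ be an integer and $0<\theta\le1$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\chi^2_n+\theta\chi^2_1$, and let $R$ be the density of $\chi^2_{n+2}+\theta\chi^2_3$. There is a number $\zeta_n(\theta)>1$ such that, for $z>0$, $R''(\mu+z\sigma)$ has the sign of $z-\zeta_n(\theta)$. The function $\zeta_n$ is continuous and strictly increasing, and
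$$\zeta_n(1)=\frac{\sqrt2+\sqrt{n+3}}{\sqrt{n+1}}.$$

Fix $z>0$. On the sphere $\sum\lambda_i^2=1$, the standardized tail probability is
$$\Theta(\lambda)=\Psi\Big(\lambda,\ \sum\lambda_i+\sqrt2\,z\Big).$$
By Lemma 4.1(a), with $x=\sum\lambda_i+\sqrt2z$,
$$\partial_i\Theta=g(\lambda_i)-g(0),\qquad\text{so that}\qquad \frac{\partial\Theta}{\partial(\lambda_i^2)}=\frac{\kappa(\lambda_i)}2\quad\text{if }\lambda_i>0.\tag{3}$$

Let $J_n(\theta)$ be the value of $\Theta$ at $(1,\dots,1,\theta)/\sqrt{n+\theta^2}$, where the entry 1 appears $n$ times. Then $J_n(0)=H_n(z)$ and $J_n(1)=H_{n+1}(z)$. Increasing $\theta$ moves squared weight from the large coordinates to the small one. By (3), Lemma 4.1(c) and Lemma 4.3,
$$J_n'(\theta)\ \text{ has the sign of }\ \zeta_n(\theta)-z,\qquad0<\theta<1.\tag{4}$$
Since $\zeta_n$ is strictly increasing, $J_n$ is either strictly monotone, or first strictly decreasing and then strictly increasing. Therefore
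$$J_n(\theta)<\max\{H_n(z),H_{n+1}(z)\},\qquad0<\theta<1.\tag{5}$$

### 4.3 The Sharp Tail Bound

The main theorem also allows a restriction on the share of the largest weight. The choice $r=1$ is always permitted.

**Theorem 4.1.** Let $\lambda\in[0,\infty)^q$ be nonzero, and let $r$ be an integer with $1\le r\le\sum\lambda_i^2/\max\lambda_i^2$. For every $z>0$,
$$P\Big(Q_\lambda>EQ_\lambda+z\sqrt{\operatorname{Var}Q_\lambda}\Big)\le\max_{n\in\{r,\dots,q\}}H_n(z).$$
Equality is possible only if all nonzero weights are equal.

*Proof.* Let $\lambda$ maximize $\Theta$ over the compact set
$$K=\Big\{\lambda:\ \sum\lambda_i^2=1,\ 0\le\lambda_i\le r^{-1/2}\Big\}.$$
The points of $K$ whose nonzero weights are equal give exactly the values $H_n(z)$, $r\le n\le q$. It suffices to show that $\lambda$ is such a point. Suppose instead that its smallest positive weight $t$ is less than its largest weight $u$. Put $b=\kappa(t)$.

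Within $K$, a small amount of squared weight can be moved to a coordinate equal to $t$ from any larger coordinate $\lambda_j$. The reverse move is possible if $\lambda_j<u$. Hence (3) gives
$$\kappa(u)\ge b,\qquad\kappa(\lambda_j)=b\quad\text{whenever }0<\lambda_j<u.$$
By Lemma 4.1(a), $\sum_{\lambda_i>0}\lambda_i^2\kappa(\lambda_i)=\sqrt2\,z\,g(0)>0$. Thus $\kappa(u)>0$, and Lemma 4.2(b) gives $b>0$.

Let $\Delta(v)=g(v)-g(0)-bv$. It vanishes at 0 and at every positive weight below $u$, and $\Delta(u)\ge0$. Since $g(v)\le1/(2v)$ and $b>0$, we have $\Delta(v)\to-\infty$ as $v\to\infty$. So $\Delta$ also has a zero in $[u,\infty)$. By Lemma 4.2(a), this zero and $t$ are the only positive zeros, and both are simple. It follows that no weight lies strictly between $t$ and $u$, and that $\Delta'(t)>0$.

Suppose two coordinates $\lambda_i$ and $\lambda_j$ equal $t$. Vary them on the circle $\lambda_i^2+\lambda_j^2=2t^2$, keeping the others fixed. The Lagrangian is $\Theta-\frac b2(\lambda_i^2+\lambda_j^2)$. The tangent direction $e_i-e_j$ leaves $\sum\lambda_k$ unchanged, so by Lemma 4.1(b) the second derivative of the Lagrangian in this direction is $2\Delta'(t)>0$. This is impossible at a maximum.

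Thus the positive weights consist of one copy of $t$ and, say, $n$ copies of $u$, with $n+1\le q$. Since $1=nu^2+t^2<(n+1)/r$, we have $n\ge r$. Both $H_n(z)$ and $H_{n+1}(z)$ are therefore values of $\Theta$ on $K$. By (5), one of them exceeds $\Theta(\lambda)=J_n(t/u)$, a contradiction. ∎

To evaluate the maximum we need two facts about $\chi^2$ tails.

**Lemma 4.4.** (a) If $0<\nu<\nu'\le\infty$, then $H_\nu/H_{\nu'}$ is increasing on $[1,\infty)$.

(b) For all real $\nu\ge1$ and all $z\ge1.64$, $H_\nu(z)>1-\Phi(z)$.

Let $z_\alpha=\Phi^{-1}(1-\alpha)$, and define
$$B(z)=\max\{H_1(z),H_2(z)\}=\max\Big\{2\Phi\Big(-\sqrt{1+\sqrt2\,z}\Big),\ e^{-1-z}\Big\}.$$

**Theorem 4.2.** Let $M(z)$ be the supremum of $P(Q_\lambda>EQ_\lambda+z\sqrt{\operatorname{Var}Q_\lambda})$ over all $q$ and all nonzero $\lambda\in[0,\infty)^q$.

(a) If $0<z\le1$, then $M(z)=1-\Phi(z)$.

(b) If $z>1$, then $M(z)$ is the maximum of $H_n(z)$ over the integers $1\le n\le\max\{1,\,8z^2/(z^2-1)^2\}$.

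(c) If $z\ge z_{0.05}$, then $M(z)=B(z)$. If $z\ge1.93$, then $M(z)=H_1(z)$.

*Proof.* By Theorem 4.1, $M(z)=\sup_nH_n(z)$. If $z\le1$, then (4) shows that $H_n(z)$ increases with $n$. Part (a) follows from the central limit theorem.

If $z\ge\zeta_{n-1}(1)$, then (4) gives $H_n(z)<H_{n-1}(z)$. For $z>1$ and $n\ge2$, this condition is equivalent to $n\ge8z^2/(z^2-1)^2$. This proves (b).

At $z=z_{0.05}=1.644853\ldots$, we have $8z^2/(z^2-1)^2<8$, so $H_n(z)<H_7(z)$ for $n\ge8$. The closed forms of the $\chi^2$ tails give the following values.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $H_n(z_{0.05})$ | 0.07102 | 0.07098 | 0.07040 | 0.06972 | 0.06906 | 0.06843 |

Hence $H_2>H_n$ at $z_{0.05}$ for all $n\ge3$. By Lemma 4.4(a), the same holds at all larger $z$. Finally, $H_1(1.93)\approx0.05346$ exceeds $H_2(1.93)\approx0.05340$, and Lemma 4.4(a) applies again. ∎

### 4.4 Structure of the Extremal Weights for a Given Rank

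The next result applies when the rank, the mean and the variance are all prescribed. It covers minima as well as maxima, and all thresholds.

**Theorem 4.3.** Let $1\le f\le q$ and $x>0$. Up to order, every maximizer and every minimizer of $\Psi(\cdot,x)$ on $\mathcal S_q(f)$ has one of the forms
$$(u,\dots,u,\ v,\ w,\dots,w)\qquad\text{or}\qquad(u,\ v,\dots,v,\ w,\ 0,\dots,0),\tag{6}$$
where $u\ge v\ge w\ge0$ and the repeated blocks may be empty.

*Proof.* Let $\lambda$ be a maximizer. If its positive weights are all equal, it has the first form. Otherwise the gradients of the two constraints are linearly independent on the positive coordinates. The first- and second-order Lagrange conditions and Lemma 4.1 then give a function $\Delta(t)=g(t)-a-bt$ with three properties:

1. $\Delta$ vanishes at every positive weight.
2. $\Delta(0)\le0$ if some weight is zero.
3. $\Delta'(t)\le0$ at every repeated positive weight $t$.

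By Lemma 4.2(a), there are at most three distinct positive weights.

Suppose there are three. They are simple zeros, there are no other zeros in $[0,\infty)$, and the signs of $\Delta'$ at them alternate. If $\Delta(0)>0$, no weight is zero and the middle weight is not repeated, which gives the first form. If $\Delta(0)<0$, the smallest and largest positive weights are not repeated, which gives the second form.

Suppose there are two, $t_1<t_2$. Then $\lambda$ has one of the forms (6) unless both are repeated and some weight is zero. In that case $\Delta'(t_1)\le0$ and $\Delta'(t_2)\le0$, so $[t_1,t_2]$ contains at least three zeros, counted with multiplicity. Lemma 4.2(a) and property 2 then give $\Delta<0$ on $[0,t_1)$, which forces $\Delta'(t_1)=0$. So $t_1$ is a double zero, $t_2$ is simple, and there are no others. Hence $\Delta<0$ on $(t_1,t_2)$ and $\Delta'(t_2)>0$, a contradiction.

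For a minimizer, the same argument applies to $-\Delta$. ∎

For each choice of block lengths in (6), the two constraints leave at most one free parameter, however large $q$ is.

## 5 Size of the Test and a Corrected Critical Value

Let $z_{f,\alpha}=(\chi^2_{f,1-\alpha}-f)/\sqrt{2f}$ be the standardized critical value.

**Theorem 5.1.** (a) For every $0<\alpha<1$, the asymptotic size over designs with a hypothesis of rank $q$ is the maximum of (1) over $1\le f\le q$ and those $\lambda\in\mathcal S_q(f)$ that have one of the forms (6).

(b) Let $\alpha\le0.05$. In a design with $f$ degrees of freedom, the limiting rejection probability is at most $B(z_{f,\alpha})$. For every $f\ge2$, this bound is the asymptotic size over such designs.

(c) Let $\alpha\le0.05$. The asymptotic size over all designs is
$$B(z_\alpha)=\max\Big\{2\Phi\Big(-\sqrt{1+\sqrt2\,z_\alpha}\Big),\ e^{-1-z_\alpha}\Big\}.$$
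It is unchanged if only balanced designs with uniform marginals are allowed and the hypothesis is that of no interaction. The same holds for the hypothesis of no intervention effect.

*Proof.* Part (a) follows from Section 3.3 and Theorem 4.3.

For (b), note that $z_\alpha>1.64$, so Lemma 4.4(b) gives $z_{f,\alpha}>z_\alpha\ge z_{0.05}$. On $\mathcal S_q(f)$, the form $Q_\lambda$ has mean $f$ and variance $2f$. The bound now follows from (1) and Theorem 4.2(c).

To prove sharpness, fix an integer $n\le f$. For $q>f$, continuity shows that $\mathcal S_q(f)$ contains a vector with $n$ weights equal to some $u$ and $q-n$ weights equal to some $w\le u$. Since $(q-n)w\le f$, we have $(q-n)w^2\to0$ as $q\to\infty$. Therefore
$$\frac{Q_\lambda-f}{\sqrt{2f}}\ \xrightarrow{d}\ \frac{\chi^2_n-n}{\sqrt{2n}}.\tag{7}$$
These weights arise from designs by Section 3.3. Taking $n=1$ and $n=2$ completes (b).

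For (c), the upper bound follows from $B(z_{f,\alpha})<B(z_\alpha)$. For the lower bound, use the weights (2) with $n\in\{1,2\}$ and $\varepsilon=T^{-2/3}$. As $T\to\infty$, their sum diverges and their sum of squares tends to $n$. Thus $f\to\infty$, $z_{f,\alpha}\to z_\alpha$, and (7) holds again. So (1) tends to $H_n(z_\alpha)$. ∎

The level can be restored using only the two traces that the test already computes.

**Theorem 5.2.** Let $\alpha\le0.05$ and
$$c_\alpha(f)=1+\frac{\chi^2_{1,1-\alpha}-1}{\sqrt f}.$$
The test that rejects when $A_N>c_\alpha(\widehat f)$ has limiting rejection probability at most $\alpha$ in every design. If $c$ is any continuous function with this property, then $c(f)\ge c_\alpha(f)$ for all $f\ge1$.

*Proof.* We have $fc_\alpha(f)=f+z_{1,\alpha}\sqrt{2f}$, and $z_{1,\alpha}>2$. By Theorem 4.2(c), the limiting rejection probability is at most $H_1(z_{1,\alpha})=\alpha$.

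Conversely, (7) with $n=1$ shows that a valid function $c$ satisfies $H_1\big(\{c(f)-1\}\sqrt{f/2}\big)\le\alpha$. This is equivalent to $c(f)\ge c_\alpha(f)$. ∎

## 6 Numerical Results

Table 1 evaluates the formulas of Theorem 5.1. No simulation is involved.

**Table 1.** Largest limiting Type-I error rate ($\times100$) of the ANOVA-type test over designs with $f$ degrees of freedom, and over all designs.

| Nominal level ($\times100$) | $f=2$ | $f=5$ | $f=10$ | $f=50$ | All designs |
|---|---|---|---|---|---|
| 5 | 5.06 | 5.40 | 5.74 | 6.39 | 7.10 |
| 1 | 1.35 | 1.89 | 2.29 | 3.02 | 3.83 |
| 0.1 | 0.22 | 0.48 | 0.73 | 1.29 | 2.05 |

At the 5% level and with few degrees of freedom, no dependence structure makes the approximation seriously liberal. This agrees with the simulations of Harrar and Cui (2021), in which $f\le2$.

The situation is different at the smaller levels used after a multiplicity adjustment. At the 0.1% level the error rate can be twenty times the nominal one. As $\alpha\to0$,
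$$\log B(z_\alpha)\sim-\sqrt{\log(1/\alpha)},$$
so the size decreases more slowly than every positive power of $\alpha$.

At the 5% level, the corrected test rejects when $A_N>1+2.842/\sqrt{\widehat f}$. Equivalently, every nonnegative quadratic form in centered Gaussian variables exceeds its mean by more than 2.01 standard deviations with probability at most 0.05.

## 7 Discussion and Conclusion

We have determined the exact asymptotic size of the ANOVA-type test, in closed form for $\alpha\le0.05$. For other levels, and for a prescribed rank, Theorem 5.1(a) reduces the calculation to finitely many maximizations in two variables.

The inequality behind these results is not specific to ranks. Theorem 4.1 is the counterpart, for fixed variance, of the theorem of Székely and Bakirov (2003). It uses the same two norms of $\lambda$ as the upper-tail bound of Laurent and Massart (2000), and it is attained for each $r$. By (4), the extremal law is $\chi^2_r$ whenever $z\ge(\sqrt2+\sqrt{r+3})/\sqrt{r+1}$.

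The inequality also applies to tests that refer a standardized sum of squares to a normal quantile, such as that of Chen and Qin (2010). Suppose the null distribution of such a statistic is approximated in Kolmogorov distance by a standardized $Q_\lambda$. Then its limiting error rate at the 5% level is at most $e^{-1-z_{0.05}}\approx0.0710$, whether or not the statistic is asymptotically normal.

The results concern the limiting distribution and do not account for the error in $\widehat{\mathbf V}_N$ in small samples. The values in Table 1 are approached as the rank of the hypothesis grows. For a small rank, the corrected test is therefore conservative unless $f=1$, and calibration with all estimated eigenvalues (Brunner et al., 2017) is an asymptotically exact alternative. Indefinite forms, noncentral forms and three-moment approximations are not treated here.

## 8 Appendix

### 8.1 Proof of Lemma 4.1

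In polar coordinates, $Q_\lambda=W\chi^2_q$, where $W=\sum\lambda_iU_i^2$ and $U$ is uniform on the unit sphere and independent of $\chi^2_q$. The function $(w,x)\mapsto P(w\chi^2_q>x)$ is smooth on $\mathbb R\times(0,\infty)$. Indeed, it vanishes for $w\le0$, and all its derivatives tend to zero as $w\downarrow0$, locally uniformly in $x$. Averaging over $U$ shows that $\Psi$ is smooth. The function $g$ is $-\partial\Psi/\partial x$ for the weights $(\lambda,t,t)$, so it is smooth too.

Put $L(\omega)=\prod_j(1+2\lambda_j\omega)^{-1/2}$. As functions of $x$, $1-\Psi$ and $g(t)$ have Laplace transforms $L/\omega$ and $L/(1+2t\omega)$. We have
$$\partial_i(L/\omega)=-\frac L{1+2\lambda_i\omega}.$$
Integrating in $\lambda_i$ and using uniqueness of Laplace transforms gives $\partial_i\Psi=g(\lambda_i)$. Differentiating $\Psi(c\lambda,cx)=\Psi(\lambda,x)$ at $c=1$ gives the rest of (a).

For (b), apply $\partial_i-\partial_j$ to $g(\lambda_i)-g(\lambda_j)$. At $\lambda_i=\lambda_j=t$, the terms arising from the dependence of $g$ itself on $\lambda$ cancel, leaving $2g'(t)$.

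For (c), $\kappa(t)$ has Laplace transform $-2\omega L/(1+2t\omega)$. Hence $\kappa(t)-\kappa(u)$ has transform
$$\frac{4(t-u)\,\omega^2L}{(1+2t\omega)(1+2u\omega)},$$
which is the transform of $4(t-u)R''$. ∎

### 8.2 Proof of Lemma 4.2

We use two published results.

*Bell shape* (Kwaśnicki, 2020). Generalized gamma convolutions are weakly bell-shaped. In particular, let $Y$ be a finite sum of independent gamma variables, let $Z$ be an independent standard normal variable, and let $\varepsilon>0$. Then the $k$th derivative of the density of $Y+\varepsilon Z$ changes sign exactly $k$ times. We need only $k=1$ and $k=2$.

*Descartes' rule for Laplace integrals* (Pólya and Szegő, 1976, Part V, Chapter 1). Suppose $\psi$ is not almost everywhere zero and has $k$ sign changes on $(0,\infty)$. If $\int_0^\infty\psi(y)e^{-\omega y}dy$ converges absolutely for $\omega>0$, then it has at most $k$ zeros there, counted with multiplicity.

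Let $\pi$ be the density of $Q_\lambda$, equal to zero on the negative axis. Let $\pi_\varepsilon$ be the density of $Q_\lambda+\varepsilon Z$. By the bell shape, $\pi_\varepsilon'$ rises from 0 to a positive maximum, falls to a negative minimum, and rises back to 0. So $\pi_\varepsilon'-c$ has at most two sign changes for every constant $c$. Consequently, $\pi_\varepsilon$ minus an affine function has at most three.

As $\varepsilon\to0$, $\pi_\varepsilon\to\pi$ pointwise away from 0. Ignoring that single point, we conclude that $\pi$ is unimodal and that $\pi$ minus an affine function has at most three sign changes on $\mathbb R$.

(a) For $t>0$,
$$2t\Delta(t)=\int_0^\infty\psi(y)e^{-y/(2t)}dy,\qquad\psi(y)=\pi(x-y)-a-\frac{by}2.$$
The function $\psi$ is not almost everywhere zero and has at most three sign changes. Descartes' rule gives the first claim.

If $\Delta(0)=0$, then $\psi(0)=0$. Suppose $\psi$ had alternating signs at points $0<y_1<\dots<y_4$. A small change of $a$ would preserve these signs and give $\psi(0)$ the sign opposite to that of $\psi(y_1)$. This would produce four sign changes, which is impossible. So $\psi$ has at most two sign changes on $(0,\infty)$, and the second claim follows.

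(b) Take $\psi(y)=\pi(x-y)-\pi(x)$. By unimodality, there is $y_0\ge0$ such that $\psi\ge0$ on $(0,y_0)$ and $\psi\le0$ on $(y_0,\infty)$. Therefore
$$2t^2e^{y_0/(2t)}\kappa(t)=\int_0^\infty\psi(y)e^{(y_0-y)/(2t)}dy$$
is nonincreasing in $t$, which proves (b). ∎

### 8.3 Proof of Lemma 4.3

The statement is invariant under a common change of scale. Put $a_1=n/2$, $a_2=1/2$ and $A=a_1+a_2$. Let $R$ be the density of a sum of two independent gamma variables with shapes $a_1+1$, $a_2+1$ and scales $s_1\ge s_2>0$, where $s_2/s_1=\theta$. Then
$$\mu=a_1s_1+a_2s_2,\qquad\sigma^2=a_1s_1^2+a_2s_2^2.$$
Write $S=s_1+s_2$ and $\Pi=s_1s_2$. For the argument $y$ of $R$, put
$$d=y-\mu,\qquad \ell=Sy-A\Pi=Sd+\sigma^2.$$
By the convolution formula, $R(y)$ is $y^{A+1}$ times an entire function that is positive on $[0,\infty)$. It is also smooth in $(s_1,s_2)$.

**Step 1: A differential equation.** The Laplace transform $L(\omega)=\prod_i(1+s_i\omega)^{-a_i-1}$ of $R$ satisfies
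$$(1+S\omega+\Pi\omega^2)L'+\{\mu+S+(A+2)\Pi\omega\}L=0.$$
Since $R(0)=R'(0)=0$, inversion gives
$$\Pi yR''+\ell R'+dR=0.\tag{8}$$
For $y\ge\mu$ we have $\ell>0$. Differentiating (8) and eliminating $R'$ yields
$$\Pi yR'''+m(y)R''=\frac{(d^2-\sigma^2)R}{\ell},\tag{9}$$
where $m(y)=\Pi+\ell-(S+d)\Pi y/\ell$ is continuous.

**Step 2: The inflection point.** We have $R'>0$ near 0. At the first positive zero of $R'$ we have $R''\le0$, so (8) gives $d\ge0$ there. Hence $R'(\mu)\ge0$, and (8) gives $R''(\mu)\le0$.

By (9), there is a positive integrating factor $I$ such that $IR''$ is strictly decreasing on $[\mu,\mu+\sigma]$ and strictly increasing afterwards. Also, $R''$ cannot be nonpositive on all of $(\mu,\infty)$, because $R$ is positive and tends to 0. Thus $R''$ has exactly one zero $\mu+\delta$ in $(\mu,\infty)$. It satisfies $\delta>\sigma$, and $R''$ is negative before it and positive after it. By (9), $R'''>0$ at this zero, so $\delta$ is smooth in $(s_1,s_2)$. Set $\zeta_n(\theta)=\delta/\sigma$.

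If $s_1=s_2=s$, then $R$ is a gamma density with shape $A+2$, and
$$\delta=s\big(1+\sqrt{A+1}\big),\qquad\sigma=s\sqrt A.\tag{10}$$
This gives the stated value of $\zeta_n(1)$.

**Step 3: Motion of the inflection point.** Let $s_1>s_2$ and put $\tau=(\delta^2-\sigma^2)/(2\delta)$. At $y=\mu+\delta$, equations (8) and (9) give
$$R'=-\frac{\delta R}\ell<0,\qquad\Pi yR'''=-2\tau R'.$$
The family of densities is closed under scaling, and under exponential tilting, which shifts $1/s_1$ and $1/s_2$ by the same amount. Differentiating along these two operations gives, for all $y>0$,
$$\sum_is_i\frac{\partial R}{\partial s_i}=-(yR)',\qquad\sum_is_i^2\frac{\partial R}{\partial s_i}=(y-\mu-S)R.$$
Differentiate both identities twice in $y$ and evaluate at $y=\mu+\delta$. With $E_i=\partial R''/\partial s_i$, we obtain
$$s_1E_1+s_2E_2=\frac{2\tau R'}\Pi,\qquad s_1^2E_1+s_2^2E_2=2R'.$$
The solution is
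$$s_1^2E_1=2R'\,\frac{s_1-\tau}{s_1-s_2},\qquad s_2^2E_2=2R'\,\frac{\tau-s_2}{s_1-s_2}.$$

Now hold $\mu$ fixed and use the parameter $w=a_2s_2\in(0,w_1]$, where $w_1=a_2\mu/A$. Then $a_1s_1=\mu-w$, and $\theta$ increases from 0 to 1 with $w$. At the inflection point,
$$\frac{\partial R''}{\partial w}=\frac{E_2}{a_2}-\frac{E_1}{a_1}=\frac{2R'\,(\tau\sigma^2-\Pi\mu)}{a_1a_2\Pi^2(s_1-s_2)}.$$
Let a dot denote $d/dw$. Since $\dot\delta=-(\partial R''/\partial w)/R'''$, with $R'<0<R'''$, the sign of $\dot\delta$ is that of $\tau-\tau_0$, where $\tau_0=\Pi\mu/\sigma^2$. As $\tau$ is increasing in $\delta$, this means that for $w<w_1$,
$$\dot\delta\ \text{ has the sign of }\ \delta-\delta_0,\qquad\text{where }\ \delta_0=\tau_0+\sqrt{\tau_0^2+\sigma^2}.\tag{11}$$

**Step 4: The curve $\delta_0$ is increasing.** For $w<w_1$,
$$\frac{d\sigma^2}{dw}=-2(s_1-s_2)<0,\qquad\dot\Pi=\frac{s_1}{a_2}-\frac{s_2}{a_1}\ge2(s_1-s_2).$$
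Hence $\dot\tau_0\ge2\mu(s_1-s_2)/\sigma^2$. We also have $\delta_0>\sigma$, and $\mu^2\ge\sigma^2/2$ because $a_1,a_2\ge1/2$. Differentiating $\delta_0^2-2\tau_0\delta_0=\sigma^2$ now gives
$$(\delta_0-\tau_0)\dot\delta_0=\delta_0\dot\tau_0-(s_1-s_2)\ge(\sqrt2-1)(s_1-s_2)>0.$$

**Step 5: Comparison.** At $w=w_1$ we have $s_1=s_2=\tau_0$, so (10) gives $\delta(w_1)=\delta_0(w_1)$.

Suppose $\delta(w_*)\le\delta_0(w_*)$ for some $w_*<w_1$. By (11) and Step 4, $\delta-\delta_0$ has negative derivative wherever it vanishes in $(0,w_1)$. Thus $\delta<\delta_0$ on $(w_*,w_1)$, and by (11), $\delta$ decreases there. It follows that
$$\delta(w_1)\le\delta(w_*)\le\delta_0(w_*)<\delta_0(w_1),$$
a contradiction.

Therefore $\delta>\delta_0$ and $\dot\delta>0$ on $(0,w_1)$. Since $\sigma$ is decreasing in $w$, the ratio $\zeta_n=\delta/\sigma$ is strictly increasing. ∎

### 8.4 Proof of Lemma 4.4

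Put $s=\sqrt{\nu/2}$. Let $h_\nu$ be the density of $(\chi^2_\nu-\nu)/\sqrt{2\nu}$ and $\phi$ the standard normal density. For $u\ge0$, direct differentiation gives
$$\eta_s(u):=-(\log h_\nu)'(u)=\frac{1+su}{s+u}=u-\frac{u^2-1}{u+s}.$$
By Stirling's formula, $h_\nu(0)\ge\phi(0)e^{-1/(12s^2)}$.

(a) For $u>1$, $\eta_s(u)$ increases with $s$ to the normal value $u$. Hence $h_\nu/h_{\nu'}$ is increasing on $[1,\infty)$, and so is the ratio of the tail integrals.

(b) By (a), it suffices to take $z=1.64$. Put $\rho=\eta_s(z)/z=(s+1/z)/(s+z)$. Integrating $\eta_s$ gives
$$\log\frac{h_\nu(z)}{\rho\,\phi(z)}\ge\int_0^z\frac{u^2}{u+s}\,du-\log\Big(1+\frac1{zs}\Big)-\frac1{12s^2}.$$
By Jensen's inequality, the integral is at least $(z^3/3)/(s+3z/4)$. So the right side is at least
$$D(s)=\frac{1.47}{s+1.23}-\log\Big(1+\frac{0.61}s\Big)-\frac1{12s^2}.$$

First let $s\ge1$. For $u\ge z$ we have $\eta_s'(u)=(s^2-1)/(u+s)^2\le\rho^2$. Therefore
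$$H_\nu(z)\ge h_\nu(z)\int_0^\infty e^{-\rho zv-\rho^2v^2/2}dv=\frac{h_\nu(z)}{\rho\,\phi(z)}\{1-\Phi(z)\}.$$
The first term of $D(s)$ is at least $0.65/s$. By $\log(1+v)\le v-v^2/2+v^3/3$, the two subtracted terms total at most $0.61/s$. Thus $D(s)>0$, which proves the claim in this case.

Now let $2^{-1/2}\le s<1$. Then $\eta_s$ is decreasing, so
$$H_\nu(z)\ge\frac{h_\nu(z)}{\rho z}\ge e^{D(s)}\,\frac{\phi(z)}z.$$
Here $D(s)\ge0.659-0.623-0.167>-0.14$, while $\phi(z)/z>1.25\{1-\Phi(z)\}$. Since $1.25\,e^{-0.14}>1$, the claim follows. ∎
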